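\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\title{The exact volatility threshold for strong consistency of a vector drift estimator under multiplicative stochastic volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation
\[
dX_t=\theta^\top a(t)\,\sigma_1(t,X_t)\,dt+\sigma_1(t,X_t)\sigma_2(t,Y_t)\,dW_t,\qquad\theta\in\R^d,
\]
where the adapted process $Y$ may depend on $W$ in an arbitrary way. For constant $\sigma_2$, the Lai--Robbins--Wei theorem gives strong consistency of the maximum likelihood estimator as soon as the smallest eigenvalue of $\int_0^taa^\top dr$ diverges. We determine for which laws of the volatility this remains true. If $\varphi$ and $\ell$ are the upper and lower Lorenz curves of $\sigma_2^{-2}$, the condition is
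\[
\varphi\circ(\ell^{-1}\circ\varphi)^{\circ(d-2)}(p)=O\bigl(1/\log(1/p)\bigr),\qquad p\to0.
\]
It is necessary, and it is sufficient under a regularity assumption on $\varphi$ that is not needed for $d=2$. The threshold moves with each additional parameter: for bounded volatility, it is the $(d-1)$th iterative root of the logarithm. In the log-normal models and in the Heston model with the strict Feller condition, we obtain consistency at the iterated logarithm rate for any leverage.
\end{abstract}

\section{Introduction}

Our aim is to find when the parameter $\theta\in\R^d$ of the equation
\begin{equation}\label{eq:sde}
dX_t=\theta^\top a(t)\,\sigma_1(t,X_t)\,dt+\sigma_1(t,X_t)\sigma_2(t,Y_t)\,dW_t
\end{equation}
is recovered almost surely by the maximum likelihood estimator. For $\sigma_1(t,x)=x$, this is an asset price with stochastic volatility, as in \cite{HW,Hes}, whose expected return is a linear combination of $d$ known functions. Bel Hadj Khlifa, Mishura, Ralchenko, and Zili \cite{BMRZ} proved strong consistency for a scalar parameter under multiplicative stochastic volatility; see \cite{Mis} for homogeneous diffusions. In the scalar case, the strong law for martingales gives consistency whenever the observed information diverges.

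There is no such general law for vectors. Lai, Robbins, and Wei \cite{LRW} showed that divergence of the smallest eigenvalue $\lmin$ of the information matrix suffices for nonrandom regressors. Dzhaparidze and Spreij \cite{DS} extended this to martingales with nonrandom quadratic variation. For adapted regressors, Lai and Wei \cite{LW} proved consistency under the further condition $\log\lambda_{\max}=o(\lmin)$ and showed that it cannot be omitted. Other results require convergence of the normalized information matrix \cite{KS}, or use self-normalized bounds containing the logarithm of a determinant or of a condition number; see \cite{CQRZ,Lin} and the references there. A related question arises for generalized linear models with fixed design, where linearization produces random weights bounded away from zero and infinity \cite{CHY,dBZ}.

Equation \eqref{eq:sde} lies between the two classical settings. The direction of the regressor $a(t)/\sigma_2(t,Y_t)$ is nonrandom, and its length is adapted. If $Y$ is independent of $W$, one can condition on $Y$ and apply \cite{LRW,DS}. This is impossible in the presence of leverage, that is, when the volatility reacts to the noise.

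We give a criterion, in terms of the one-dimensional law of the volatility, for the Lai--Robbins--Wei theorem to hold under arbitrary leverage. No stationarity, mixing, or Markov property is assumed. For $d=2$, the criterion is slightly weaker than the $L\log L$ condition on $\sigma_2^{-2}$. For $d=3$, no condition of the form $L\log^mL$ is sufficient. For bounded volatility, the threshold in dimension $d$ is a function whose $(d-1)$th iterate is the logarithm. The reason is that each additional parameter allows the volatility to turn a rare large error in one coordinate into a less rare large error in the next.

We take from \cite{LRW} the induction in which one regressor is regressed on the others, and we use Dudley's chaining \cite{Dud}. As in the example of \cite{LW}, our counterexample involves regressors on widely separated scales. The new ingredients are an entropy recursion for weighted least squares that is uniform over all designs, a weak-type inequality at the critical level, and a nested construction matching the recursion.

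Section~\ref{sec:2} states the criterion. Sufficiency is proved in Section~\ref{sec:3} and necessity in Section~\ref{sec:4}. Section~\ref{sec:5} treats particular volatility models. Three elementary lemmas are placed in Section~\ref{app}.

\section{Drift parameter estimation}\label{sec:2}

\subsection{The model and the estimator}

Let $W$ be a Wiener process and $Y$ a progressively measurable process on a filtered probability space satisfying the usual conditions. A \emph{design} is a nonrandom locally square-integrable function $a\colon[0,\infty)\to\R^d$. Let $X$ solve \eqref{eq:sde}, with $\sigma_1(t,X_t)\ne0$ and $\sigma_2(t,Y_t)>0$. Put $w_t=\sigma_2^{-2}(t,Y_t)$ and
\[
V_t=\int_0^taa^\top dr,\qquad I_t=\int_0^taa^\top w\,dr,\qquad M_t=\int_0^ta\sqrt w\,dW.
\]
We always have $\sup_t\E w_t<\infty$, so $M$ is a continuous square-integrable martingale with $\langle M\rangle=I$. Assume that $V_t$ is positive definite for large $t$; then so is $I_t$. The vector form of the estimator of \cite{BMRZ} is
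\begin{equation}\label{eq:mle}
\hat\theta_t=I_t^{-1}\int_0^t\frac{a(r)w_r}{\sigma_1(r,X_r)}\,dX_r=\theta+I_t^{-1}M_t.
\end{equation}
As in \cite{BMRZ}, we call it the maximum likelihood estimator, although the likelihood ignores any dependence of $Y$ on $W$. For $w\equiv1$, its error is Gaussian with covariance $V_t^{-1}$. Thus the minimal condition for consistency is
\begin{equation}\label{eq:min}
\lmin(V_t)\to\infty,\qquad t\to\infty.
\end{equation}

\subsection{The criterion}

Let $F$ be the law of a positive random variable $w$ with finite $\E w$ and $\E w^{-1}$, normalized by $\E w=1$. We call $F$ \emph{$d$-admissible} if $\hat\theta_t\to\theta$ a.s.\ for every $d$-dimensional design satisfying \eqref{eq:min} and every volatility such that $w_t$ has law $F$ for all $t$. Every $F$ is $1$-admissible.

Let $G$ be the nonincreasing quantile function of $F$ on $(0,1)$. The Lorenz curves
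\[
\varphi(p)=\int_0^pG(x)\,dx,\qquad\ell(p)=\int_{1-p}^1G(x)\,dx
\]
are increasing bijections of $[0,1]$, with $\varphi$ concave and $\ell$ convex. For every event $A$, we have $\ell(\P(A))\le\E[w\ind_A]\le\varphi(\P(A))$. Put
\[
\tau=\ell^{-1}\circ\varphi,\qquad L(p)=1+\log(1/p).
\]
The function $\tau$ is concave, and $\tau(p)\ge p$. We write $\tau^m$ for its $m$th iterate. Consider the conditions
\begin{gather}
\sup_{0<p\le1}\varphi\bigl(\tau^{d-2}(p)\bigr)L(p)<\infty,\tag{C$_d$}\\
\inf_{0<p\le1}\varphi\bigl(p\varphi(p)\bigr)/\varphi(p)>0.\tag{R}
\end{gather}
Condition (R) is a slow variation condition of Bojani\'c--Seneta type \cite{BS}.

\begin{thm}\label{th:main}
Let $d\ge2$. If $F$ is $d$-admissible, then \textup{(C$_d$)} holds. Conversely, \textup{(C$_d$)} implies $d$-admissibility if $d=2$ or if \textup{(R)} holds.
\end{thm}

\begin{proof}
Necessity is Theorem~\ref{th:nec}. The Cauchy--Schwarz inequality gives $\ell(p)\ge p^2/\E w^{-1}$, so sufficiency under (R) follows from Theorem~\ref{th:suf}. If $d=2$, apply that theorem with $\varphi$ replaced by $2/(1+L(p))$. This function is concave, satisfies (R) and (C$_2$), and dominates $\varphi$ up to a constant.
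\end{proof}

Laws with lighter tails, for which (R) fails, are handled in the same way by passing to a majorant of $\varphi$. We do not claim that (R) can be dropped for $d\ge3$, or that the volatility in Theorem~\ref{th:nec} can be taken stationary.

\section{Strong consistency in terms of Lorenz curves}\label{sec:3}

In this section the $w_t$ need not be identically distributed. We assume the following.
\begin{enumerate}[(A)]
\item There are a constant $K\ge1$ and increasing bijections $\varphi$ (concave) and $\ell$ (convex) of $[0,1]$ such that $\ell(p)\ge p^2/K$ and, for all $t$ and all events $A$,
\[
K^{-1}\ell(\P(A))\le\E[w_t\ind_A]\le K\varphi(\P(A)).
\]
\end{enumerate}
The map $\tau$ and conditions (C$_d$) and (R) refer to these functions. Positive constants $c$ and $C$ depend only on $d$, $K$, $\varphi$, and $\ell$, and never on the design. For $u\ne0$, put $\Delta_t(u)=u^\top V_t^{-1}u$.

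\begin{thm}\label{th:suf}
Let $d\ge2$, and assume \textup{(A)}, \textup{(C$_d$)}, and \textup{(R)}. If $\Delta_t(u)\to0$, then
\[
u^\top(\hat\theta_t-\theta)=O\bigl(\Delta_t(u)^{1/2}\log^3(1/\Delta_t(u))\bigr)\quad\text{a.s.}
\]
In particular, \eqref{eq:min} implies that $\hat\theta_t$ is strongly consistent.
\end{thm}

\begin{thm}\label{th:lil}
Let $\sup_t\E(w_t^{1+\gamma}+w_t^{-1})<\infty$ for some $\gamma>0$. If $\Delta_t(u)\to0$, then almost surely $u^\top\hat\theta_t\to u^\top\theta$ and
\[
\limsup_{t\to\infty}\frac{|u^\top(\hat\theta_t-\theta)|}{\sqrt{u^\top I_t^{-1}u\,\log\log(1/\Delta_t(u))}}\le C,
\]
where $C$ depends only on $d$, $\gamma$, and the moment bound.
\end{thm}

\subsection{Notation}

We consider designs of all dimensions $k\le d$, with the same $w$ and $W$. Every initial time $s$ below is nonrandom and satisfies $V_s>0$. In Propositions~\ref{p:ent}--\ref{p:weak} we assume \eqref{eq:min}. This is no restriction when they are used on a bounded time interval, since the design can be changed afterwards. Write
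\[
\|v\|_t^2=v^\top I_tv,\qquad P_t=I_t^{-1},\qquad e_t=P_tM_t.
\]

Let $u\ne0$, and let the columns of a matrix $B$ form a basis of $H=u^\perp$. We call $B^\top a$ the \emph{design restricted to $H$}; it has dimension $k-1$. We identify its parameter space with $H$, so that its inverse information and its error are
\[
P_t^H=B(B^\top I_tB)^{-1}B^\top,\qquad e_t^H=P_t^HM_t.
\]
Put
\[
R_t=\frac1{u^\top P_tu}=\min_{u^\top v=1}\|v\|_t^2,\qquad m_t=R_tP_tu,\qquad n_t=\frac{m_t}{\sqrt{R_t}}.
\]
Then $\|n_t\|_t=1$, and for every $v$ with $u^\top v=1$,
\begin{equation}\label{eq:dec}
P_t=P_t^H+n_tn_t^\top,\qquad m_t=v-P_t^HI_tv.
\end{equation}

Given $s$, define $t_0=s$ and $t_{j+1}=\inf\{t:V_t\ge2V_{t_j}\}$. We call $Q_j=[t_j,t_{j+1}]$ the $j$th \emph{period}. By continuity, $V_{t_{j+1}}v=2V_{t_j}v$ for some $v\ne0$. Hence $u_j=V_{t_j}v$ satisfies $\Delta_{t_j}(u_j)=2\Delta_{t_{j+1}}(u_j)$. On $Q_j$, we use \eqref{eq:dec} with $u=u_j$ and $H=H_j=u_j^\perp$.

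\subsection{An entropy recursion}

Consider two kinds of random sets of pairs $(t,v)$:
\begin{align*}
\mathcal A(u,s,s')&=\{(t,n_t):s\le t\le s'\},\qquad\text{where }\Delta_s(u)\le2\Delta_{s'}(u),\\
\mathcal B(s)&=\{(t,P_tb):t\ge s,\ b^\top P_sb\le1\}.
\end{align*}
All their elements satisfy $\|v\|_t\le1$. The suprema of $|v^\top M_t|$ over these sets are, respectively,
\[
\sup_{s\le t\le s'}\frac{|u^\top e_t|}{\sqrt{u^\top P_tu}}\qquad\text{and}\qquad\sup_{t\ge s}\|e_t\|_s.
\]

A \emph{$(p,\eta)$-net} for such a set $\mathcal X$ is a nonrandom finite set $\mathcal N$ with the following property: outside an event of probability at most $p$, for every $(t,v)\in\mathcal X$ there is $z\in\mathcal N$ with $\|v-z\|_t\le\eta$. Let $h_k(\eps)$ be the least number such that all sets of both kinds, for all $k$-dimensional designs, have $(p,\eta)$-nets with $\log|\mathcal N|\le h_k(\eps)$ whenever $p,\eta\in(0,1]$ and $p\eta^2\ge\eps$. The function $h_k$ is nonincreasing, and $h_0=0$.

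\begin{prop}\label{p:ent}
Assume \textup{(A)}. Then $h_1(\eps)\le CL(\eps)$, and for $2\le k\le d$,
\begin{equation}\label{eq:rec}
h_k(\eps)\le2h_{k-1}\bigl(q\varphi(q)\bigr)+CL(q),\qquad q=\tau^{-1}\bigl(c\eps/L(\eps)\bigr).
\end{equation}
\end{prop}

\begin{proof}
Fix $p$ and $\eta$ with $p\eta^2\ge\eps$.

\emph{Step 1: the sets $\mathcal A$.} Normalize $\Delta_s(u)=1$. Choose a nonrandom $v$ with $u^\top v=1$ and $v^\top V_{s'}v\le2$. By Lemma~\ref{l:w}(ii), outside an event of probability $p/3$,
\begin{equation}\label{eq:range}
\rho\le R_t\le\|v\|_{s'}^2\le C_0/p\quad\text{for }s\le t\le s',\qquad\rho=c_0\ell(c_0p)/p\ge cp.
\end{equation}
Put $r=\tau^{-1}(c_1\eps)$, where $c_1\le\min(c_0,1/6)$ is a small constant. Then $r\le p/6$, and the convexity of $\ell$ gives
\begin{equation}\label{eq:r}
\varphi(r)=\ell(c_1\eps)\le c_1c_0^{-2}\eta^2\rho p.
\end{equation}
Let $N=\lfloor p/(3r)\rfloor\ge p/(6r)$. Since $v^\top V_sv\ge1$, we can divide $[s,s']$ by points $s_0\le\dots\le s_N$ so that $v^\top(V_{s_{i+1}}-V_{s_i})v\le1/N$. By Lemma~\ref{l:w}(i), outside an event of probability $Nr\le p/3$,
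\begin{equation}\label{eq:piece}
v^\top(I_{s_{i+1}}-I_{s_i})v\le K\varphi(r)/(Nr)\le6K\varphi(r)/p\quad\text{for all }i<N.
\end{equation}
For each $i<N$, take an $(r,\sqrt{\varphi(r)})$-net $\mathcal N_i$ for the set $\mathcal B(s_i)$ of the design restricted to $H$. The total exceptional probability of these nets is at most $p/3$.

Let $s_i\le t\le s_{i+1}$. By \eqref{eq:dec},
\[
m_t=v-P_t^Hb-P_t^H(I_t-I_{s_i})v,\qquad b=I_{s_i}v.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:piece}, the last term has $\|\cdot\|_t$-norm at most $\sqrt{6K\varphi(r)/p}$. Also $b^\top P_{s_i}^Hb\le\|v\|_{s_i}^2\le C_0/p$. Hence $m_t$ is within distance $C\sqrt{\varphi(r)/p}$ of the nonrandom set
\[
\mathcal N'=\bigcup_{i<N}\bigl(v-\sqrt{C_0/p}\,\mathcal N_i\bigr).
\]
By \eqref{eq:r}, this distance is at most $\eta\sqrt\rho/2$ if $c_1$ is small enough.

By \eqref{eq:range}, there is a nonrandom geometric grid of at most $C\eps^{-C}$ numbers that contains some $\lambda$ with $\lambda\le R_t^{-1/2}\le(1+\eta/2)\lambda$. The products of these numbers with the elements of $\mathcal N'$ form a $(p,\eta)$-net for $\mathcal A$. Its logarithmic cardinality is at most
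\begin{equation}\label{eq:A}
h_{k-1}\bigl(r\varphi(r)\bigr)+CL(r),\qquad r=\tau^{-1}(c_1\eps).
\end{equation}
If $k=1$, then $m_t=v$, and only the grid is needed. In this case the bound is $CL(\eps)$.

\emph{Step 2: the sets $\mathcal B$.} By Lemma~\ref{l:w}(ii), there is an integer $1\le J\le CL(\eps)$ such that, outside an event of probability $p/3$,
\[
I_{t_J}\ge cp2^JV_s\ge cp^22^JI_s\ge\eta^{-2}I_s.
\]
For $t\ge t_J$, the point $z=0$ therefore approximates every $P_tb$ within $\eta$. For $t\in Q_j$ with $j<J$, identity \eqref{eq:dec} gives
\[
P_tb=(b^\top n_t)n_t+P_t^{H_j}b,\qquad|b^\top n_t|\le1,\qquad b^\top P_{t_j}^{H_j}b\le1.
\]
Take $(p/(3J),\eta/3)$-nets for $\mathcal A(u_j,t_j,t_{j+1})$ and for the set $\mathcal B(t_j)$ of the design restricted to $H_j$. Approximate $b^\top n_t$ by a grid of mesh $\eta/3$ in $[-1,1]$. Combining these over $j<J$ gives a $(p,\eta)$-net for $\mathcal B(s)$.

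The nets just used have level $p\eta^2/(27J)\ge c\eps/L(\eps)$. Hence \eqref{eq:A}, the inequality $q\varphi(q)\le q\le c\eps/L(\eps)$, and the monotonicity of $h_{k-1}$ give \eqref{eq:rec}. For $k=1$, the same count gives $CL(\eps)$.
\end{proof}

\begin{prop}\label{p:tail}
Assume \textup{(A)}, \textup{(C$_d$)}, and \textup{(R)}, and let $1\le k\le d-1$. For every set $\mathcal X$ of either kind in dimension $k$ and every $p\in(0,1]$,
\[
\P\Bigl(\sup_{(t,v)\in\mathcal X}|v^\top M_t|^2>C/\varphi(p)\Bigr)\le p.
\]
\end{prop}

\begin{proof}
Put $\Phi_k=\varphi\circ\tau^{d-1-k}$. Then $\Phi_1\ge\dots\ge\Phi_{d-1}=\varphi$, and (C$_d$) says that $L\le C/\Phi_1$. In particular, $\varphi\le C/L$, so Lemma~\ref{l:reg} applies.

Each $\Phi_k$ has the form $\chi\circ\varphi$ with $\chi$ concave and increasing and $\chi(0)=0$. Thus (R) and Lemma~\ref{l:reg} give
\[
\Phi_k(x\varphi(x))\ge c\Phi_k(x),\qquad\Phi_k(x/L(x))\ge c\Phi_k(x).
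\]
We claim that $h_k\le C/\Phi_k$. This holds for $k=1$. If it holds for $k-1$, then \eqref{eq:rec} and the identity $\Phi_{k-1}=\Phi_k\circ\tau$ yield
\[
h_k(\eps)\le\frac C{\Phi_{k-1}(q\varphi(q))}+\frac C{\Phi_1(q)}\le\frac C{\Phi_{k-1}(q)}=\frac C{\Phi_k(c\eps/L(\eps))}\le\frac C{\Phi_k(\eps)}.
\]
Hence $h_k\le C/\varphi$. Now apply Lemma~\ref{l:ch} with $g=C/\varphi$, whose hypotheses hold by Lemma~\ref{l:reg}.
\end{proof}

\subsection{A weak-type inequality}

In dimension $d$ the recursion reaches the critical level, at which the chaining series can diverge. We replace chaining in this last step by the following estimate.

\begin{prop}\label{p:weak}
Assume \textup{(A)}, \textup{(C$_d$)}, and \textup{(R)}, and let the design have dimension $k\le d-1$. For every nonrandom $f\in L^2(0,\infty)$ and $y>0$,
\[
\P\Bigl(\sup_{t\ge s}\Bigl|\int_0^tf(r)\,a(r)^\top e_t\,w_r\,dr\Bigr|^2>y\Bigr)\le\frac Cy\int_0^\infty f^2dr.
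\]
\end{prop}

\begin{proof}
We use induction on $k$; the case $k=0$ is trivial. By homogeneity, assume $\int f^2dr=1$. It suffices to show, for $y\ge1$, that the supremum is at most $Cy$ outside an event of probability $C/y$.

Add the interval $Q_{-1}=[0,s]$ to the periods. For $j\ge-1$, put
\[
\delta_j=\int_{Q_j}f^2dr,\qquad E_j=\int_{Q_j}f^2w\,dr,\qquad q_j=\frac1y\sum_{i\ge-1}\frac{\delta_i}{(1+|i-j|)^2}.
\]
Then $0<q_j\le1$ and
\begin{equation}\label{eq:q}
\delta_j\le yq_j,\qquad\sum_jq_j\le C/y,\qquad q_i\le(1+|i-j|)^2q_j.
\end{equation}
Let $\hat q_j=q_jL(q_j)\le1$. Since $q_j\ge c\hat q_j/L(\hat q_j)$, Lemma~\ref{l:reg} gives $\varphi(\hat q_j)\le C\varphi(q_j)$. Define
\[
\kappa_j=\frac{K\varphi(\hat q_j)}{\hat q_j},\qquad U=\sum_{j\ge-1}\frac1{\varphi(q_j)}\int_{Q_j}f^2w\ind_{\{w>\kappa_j\}}\,dr.
\]
By Lemma~\ref{l:w}(i), $\E U\le C$.

Outside an event of probability $C/y$, the following hold for all $j\ge0$ and $t\in Q_j$:
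\begin{enumerate}[(a)]
\item $U\le y$ and $\sum_iE_i\le y$, by Markov's inequality;
\item $cq_jV_{t_j}\le I_{t_j}\le Cq_j^{-1}V_{t_j}$, by Lemma~\ref{l:w}(ii);
\item $\|e_t\|_{t_j}^2+(n_t^\top M_t)^2\le C/\varphi(q_j)$, by Proposition~\ref{p:tail};
\item $\bigl|\int_{t_j}^tf\,a^\top e_t^{H_j}w\,dr\bigr|^2\le y$, by the induction hypothesis for $f\ind_{Q_j}$ and the design restricted to $H_j$.
\end{enumerate}
Indeed, for a given $j$, (b) and (c) fail with probability at most $3q_j$, and (d) with probability at most $C\delta_j/y$.

Fix $j\ge0$ and $t\in Q_j$, and put $l=\lceil6L(q_j)\rceil$. Let $\mathcal J$ be the set of $i\ge-1$ with $j-l\le i\le j$. For $i\in\mathcal J$, \eqref{eq:q} gives $q_i\le CL(q_j)^2q_j$. Hence $L(q_j)\le CL(q_i)$ and $q_j\ge cq_i/L(q_i)^2$, so $\varphi(q_i)\le C\varphi(q_j)$ by Lemma~\ref{l:reg}. Splitting each $E_i$ according to whether $w\le\kappa_i$, we get
\begin{equation}\label{eq:win}
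\sum_{i\in\mathcal J}E_i\le\sum_{i\in\mathcal J}\delta_i\kappa_i+C\varphi(q_j)U\le Cy\sum_{i\in\mathcal J}\frac{\varphi(q_i)}{L(q_i)}+Cy\varphi(q_j)\le Cy\varphi(q_j).
\end{equation}

We now split the integral $\int_0^tf\,a^\top e_tw\,dr$ into three parts.

On $[t_j,t]$, use $e_t=e_t^{H_j}+(n_t^\top M_t)n_t$. By (c), (d), and \eqref{eq:win}, this part is at most $\sqrt y+\sqrt{CE_j/\varphi(q_j)}\le C\sqrt y$ in absolute value.

The intervals $Q_i$ with $i\in\mathcal J$ and $i<j$ contribute at most $(\sum_{i\in\mathcal J}E_i)^{1/2}\|e_t\|_{t_j}\le C\sqrt y$.

If $j\ge l$, there remains the interval $[0,t_{j-l}]$. By (b) and \eqref{eq:q},
\[
I_{t_{j-l}}\le C(1+l)^22^{-l}q_j^{-2}I_{t_j}\le Cq_jI_{t_j}.
\]
By (a) and (c), this part is at most $\sqrt y\,\|e_t\|_{t_{j-l}}\le\sqrt{Cyq_j/\varphi(q_j)}\le C\sqrt y$.
\end{proof}

\subsection{Proofs of the consistency theorems}

For all large $j$, choose $s_j$ with $\Delta_{s_j}(u)=2^{-j}$. By Lemma~\ref{l:w}(ii) with $p=j^{-2}$ and the Borel--Cantelli lemma, almost surely for all large $j$,
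\begin{equation}\label{eq:Rlow}
R_t\ge R_{s_j}\ge cj^{-2}2^j,\qquad t\ge s_j.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:suf}]
Choose $v$ with $u^\top v=1$ and $v^\top V_{s_{j+1}}v=2^{j+1}$, and put $f=v^\top a\,\ind_{[0,s_{j+1}]}$. For $s_j\le t\le s_{j+1}$, identity \eqref{eq:dec} gives
\[
R_t\,u^\top e_t=v^\top M_t-\int_0^tf\,a^\top e_t^Hw\,dr.
\]
Apply Doob's inequality to the first term. Apply Proposition~\ref{p:weak}, for the design restricted to $H$, to the second. Outside an event of probability $Cj^{-2}$, both terms are at most $j2^{j/2}$ in absolute value throughout the interval. By \eqref{eq:Rlow} and the Borel--Cantelli lemma, almost surely for all large $j$,
\[
\sup_{s_j\le t\le s_{j+1}}|u^\top e_t|\le Cj^32^{-j/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lil}]
By H\"older's inequality, (A) holds with $\varphi(p)=p^{\gamma/(1+\gamma)}$ and $\ell(p)=p^2$. Then $q\ge c\eps^C$ in \eqref{eq:rec}, so $h_d\le CL$. Apply Lemma~\ref{l:ch} with $g=CL$ and $p=j^{-2}$ to $\mathcal A(u,s_j,s_{j+1})$. Almost surely for all large $j$,
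\[
(u^\top e_t)^2\le C\,u^\top P_tu\,\log j,\qquad s_j\le t\le s_{j+1}.
\]
This is the stated bound. Consistency follows from \eqref{eq:Rlow}.
\end{proof}

\section{Inconsistency beyond the threshold}\label{sec:4}

Here $\varphi$ and $\ell$ are again the Lorenz curves of $F$.

\begin{thm}\label{th:nec}
Let $d\ge2$, and suppose that \textup{(C$_d$)} fails. There exist a design with $|a|\le1$ satisfying \eqref{eq:min} and a progressively measurable, locally square-integrable volatility such that every $w_t$ has law $F$ and
\[
\limsup_{t\to\infty}|\hat\theta_t-\theta|=\infty\quad\text{a.s.}
\]
\end{thm}

\begin{proof}
Let the initial $\sigma$-field carry a sequence of independent uniform variables, independent of $W$. They provide all the auxiliary randomness below. Denote the coordinate vectors by $\mathbf i_1,\mathbf i_2,\dots$

\emph{Step 1: reduction to discrete observations.} An \emph{observation} is specified by a nonrandom regressor $x$ and events $A\subset B$ known at its start. Let $q=\P(A)$ and $p=\P(B)$. The observation occupies a time interval of length $T=1+|x|^2$, on which $a=x/\sqrt T$.

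Divide $(0,1)$ into three consecutive intervals of lengths $q$, $1-p$, and $p-q$, and assign them to $A$, $B^c$, and $B\setminus A$, respectively. Start a point at an independent uniform position in the interval assigned to the event that occurs. Move it cyclically at constant speed so that it goes once round this interval in time $T$. Let $w_t$ be the value of $G$ at this point.

Each $w_t$ has law $F$, and both $w$ and $w^{-1}$ are integrable in time. The time average $\bar w$ of $w$ is the average of $G$ over the assigned interval. Thus
\begin{equation}\label{eq:wbar}
\bar w=\varphi(q)/q\quad\text{on }A,\qquad\bar w\le\ell(p)/p\quad\text{on }B\setminus A.
\end{equation}
The observation adds $\bar wxx^\top$ to $I$ and $\sqrt{\bar w}\,\xi x$ to $M$. Here $\xi$ is standard normal and independent of the past and of the auxiliary variables; we call it the \emph{noise}. If $A=B=\Omega$, then $\bar w=1$, and we call the observation \emph{neutral}. The events $A$ and $B$ will depend only on coin tosses and earlier noises. Hence the joint law of the weights $\bar w$ and the noises will not depend on the regressors, and we can work with this discrete model.

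\emph{Step 2: parameters.} We may assume that $d$ is the smallest dimension in which the condition fails. Further coordinates can be supplied by neutral observations with regressors $\mathbf i_k$, which keep $I$ block diagonal.

Let $q\to0$ along a sequence for which $\varphi(\tau^{d-2}(q))L(q)\to\infty$. Put
\[
p_k=\tau^{k-1}(q)\quad(1\le k\le d-1),\qquad p_d=1,\qquad S_k=\frac{\ell(p_k)}{\varphi(p_{k-1})}\quad(2\le k\le d).
\]
Then $S_k=1$ for $k<d$, and $S_d=1/\varphi(p_{d-1})$.

We have $p_2\ge\sqrt q$ eventually. This is clear for $d=2$. For $d\ge3$, the opposite inequality gives $L(p_2)\ge L(q)/2$, and along a subsequence this would contradict (C$_{d-1}$) at the points $p_2$.

Define $y$ by $\P(\xi>y)=p_1/p_2$. Since $p_1/p_2\le\sqrt q$, we have $y^2\ge cL(q)$ for small $q$. Consequently,
\begin{equation}\label{eq:yS}
y^2/S_k\to\infty,\qquad2\le k\le d.
\end{equation}

\emph{Step 3: nested schemes.} For a positive definite $k\times k$ matrix $I$ and $M\in\R^k$, define $R$ and $J$ by
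\[
\min_{\vartheta_1,\dots,\vartheta_{k-1}}\bigl(\vartheta^\top I\vartheta-2\vartheta^\top M\bigr)=R\vartheta_k^2-2J\vartheta_k+\mathrm{const}.
\]
The last coordinate of $I^{-1}M$ equals $J/R$. Rescaling the first $k-1$ coordinates changes neither $R$ nor $J$.

A \emph{$k$-scheme} is a finite sequence of observations with regressors in $\R^k$. It receives a \emph{key}, which is an event of probability $p_k$ known before it starts. Apart from the key, it uses only its own coins and noises. We prove the following by induction on $k=2,\dots,d$.

\smallskip
\emph{Claim.} There is $c_k>0$ such that, for all small $q$ in our sequence, some $k$-scheme has the following property. Given the key, with probability at least $c_k$ there is an observation after which the sums $I$ and $M$ accumulated by the scheme satisfy
\begin{equation}\label{eq:succ}
I>0,\qquad R\le S_k+1,\qquad|J|\ge c_ky.
\end{equation}
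We call the first such observation the \emph{success} of the scheme.
\smallskip

Let $B$ be the key. The scheme consists of $N=\lceil p_k/p_{k-1}\rceil$ blocks. Block $i$ is \emph{marked} on an event $D_i$ of probability $p_{k-1}/p_k$; these events are independent of one another and of $B$. Each block contains one \emph{link}, which is an observation with events $B\cap D_i\subset B$ and regressor
\[
\sqrt{p_{k-1}/\varphi(p_{k-1})}\,(\mathbf i_{k-1}+\mathbf i_k).
\]
The blocks are arranged as follows.
\begin{itemize}
\item If $k=2$, the block begins with a neutral observation with regressor $\mathbf i_1$. The event $D_i$ is that its noise exceeds $y$. The link follows.
\item If $k\ge3$, the event $D_i$ is a coin toss. The block consists of the link followed by a $(k-1)$-scheme with key $B\cap D_i$.
\end{itemize}
Finally, multiply the first $k-1$ coordinates of all regressors in block $i$ by a number $\Gamma_i$, to be chosen below.

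We work on $B$. With conditional probability at least $1-e^{-1}$, some block is marked; let $i$ be the first one. For $k=2$, consider the end of this block, and let $R'=1$ and $J'>y$ be the quantities given by its neutral observation. For $k\ge3$, its inner scheme succeeds with conditional probability at least $c_{k-1}$. Consider the moment of that success, and let $R'\le2$ and $|J'|\ge c_{k-1}y$ be the quantities of the inner scheme.

By \eqref{eq:wbar}, the marked link adds exactly $1$ to $I_{kk}$. Denote its noise by $\xi$. Let $S$ and $m$ be the contributions of the earlier links to $I_{kk}$ and $M_k$. Then
\[
S\le(N-1)\,\frac{p_{k-1}}{\varphi(p_{k-1})}\,\frac{\ell(p_k)}{p_k}\le S_k.
\]
Divide the first $k-1$ coordinates by $\Gamma_i$, and let $\Gamma_i\to\infty$ with $\Gamma_1,\dots,\Gamma_{i-1}$ fixed. All other contributions of the earlier blocks tend to zero, and the limiting matrix is positive definite. After minimization over the first $k-2$ coordinates, the limiting quadratic function is, up to a constant,
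\[
R'\vartheta_{k-1}^2-2J'\vartheta_{k-1}+(\vartheta_{k-1}+\vartheta_k-\xi)^2+S\vartheta_k^2-2m\vartheta_k.
\]
Minimizing over $\vartheta_{k-1}$, we find
\begin{equation}\label{eq:lim}
R\to S+\frac{R'}{R'+1},\qquad J\to m+\frac{R'\xi-J'}{R'+1}.
\end{equation}
Choose $\Gamma_1,\Gamma_2,\dots,\Gamma_N$ successively so large that both errors in \eqref{eq:lim} are at most $1/3$, except on an event of conditional probability at most $q$. Outside this event,
\[
R\le S_k+1,\qquad|J|\ge|J'|/3-|m|-|\xi|-1.
\]
The contributions of the links to $M_k$, stopped after the first marked link, form a martingale. On $B$, its total variance is at most $S_k+1$. Both $m$ and $m+\xi$ are values of this martingale. By Doob's inequality and \eqref{eq:yS}, $(|m|+|\xi|+1)/y\to0$ in conditional probability. The claim follows.

\emph{Step 4: concatenation.} Take the $d$-scheme, whose key is $\Omega$, and multiply the last coordinate of its regressors by $(S_d+1)^{-1/2}$. By \eqref{eq:yS}, for every $\Lambda$ we obtain a scheme that reaches $I>0$, $R\le1$, and $|J|\ge\Lambda$ with probability at least $c_d$.

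We build the design in stages. Stage $j$ begins with neutral observations with regressors $\mathbf i_1,\dots,\mathbf i_d$, which ensures \eqref{eq:min}. Let $I^0$ and $M^0$ be the sums accumulated so far. Choose $\Lambda$ so large that
\[
\P\bigl(|M_d^0|+(j+1)(1+I_{dd}^0)>\Lambda\bigr)\le2^{-j}.
\]
Then run the corresponding scheme, with its first $d-1$ coordinates multiplied by $\Gamma$. As $\Gamma\to\infty$, the last coordinate of $\hat\theta-\theta$ at the moment of success tends to
\[
\frac{J+M_d^0}{R+I_{dd}^0}.
\]
For large $\Gamma$, success therefore implies $|\hat\theta-\theta|\ge j$ at that moment, except on an event of probability at most $2^{1-j}$. The successes in different stages are independent, and each has probability at least $c_d$. The two Borel--Cantelli lemmas complete the proof.
\end{proof}

\section{Examples}\label{sec:5}

The first two examples hold for every design satisfying \eqref{eq:min}. This includes designs such as $a(t)=(1,(1+t)^{-1/2})^\top$, for which $\lmin(V_t)\sim\log\lambda_{\max}(V_t)$ and the Lai--Wei condition fails.

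\begin{example}[Log-normal volatility]
Let $\sigma_2(t,y)=e^y$, and let $Y$ be an adapted Gaussian process with bounded mean and variance. Then Theorem~\ref{th:lil} applies, whatever the dependence between $Y$ and $W$.
\end{example}

All positive and negative moments of $w_t$ are bounded in $t$. The example covers the Ornstein--Uhlenbeck process and its fractional versions, including rough ones.

\begin{example}[Heston model]
Let $\sigma_2(t,y)=\sqrt y$ and
\[
dY_t=\kappa(b-Y_t)\,dt+\nu\sqrt{Y_t}\,dW_t^1,\qquad Y_0=y_0>0,
\]
where $\kappa,b,\nu>0$, $\delta=2\kappa b/\nu^2>1$, and $W^1$ has any correlation with $W$. Then Theorem~\ref{th:lil} applies.
\end{example}

The mean of $Y_t$ is bounded. With $c_t=\nu^2(1-e^{-\kappa t})/(2\kappa)$, the classical formula for the Laplace transform gives
\[
\E e^{-\lambda Y_t}=(1+\lambda c_t)^{-\delta}\exp\Bigl(-\frac{\lambda y_0e^{-\kappa t}}{1+\lambda c_t}\Bigr)\le C\bigl(1+\lambda(c_t+y_0e^{-\kappa t})\bigr)^{-\delta}.
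\]
Since $c_t+y_0e^{-\kappa t}$ is bounded away from zero, $\sup_t\E Y_t^{-r}<\infty$ for $1<r<\delta$.

\begin{example}[Logarithmic moments]
A law is $2$-admissible if and only if
\[
\E[w\ind_{\{w>x\}}]=O(1/\log x),\qquad x\to\infty.
\]
If $\P(w>x)\asymp x^{-1}(\log x)^{-m-1}$ with $m>0$, then the law is $2$-admissible exactly when $m\ge1$, and it is never $3$-admissible.
\end{example}

The first assertion follows from Theorem~\ref{th:main} and the inequalities $\E[w\ind_{\{w>x\}}]\le\varphi(1/x)$ and $\varphi(p)\le px+\E[w\ind_{\{w>x\}}]$, the latter with $x=p^{-1/2}$. For the second, $\varphi\asymp L^{-m}$. Hence $\varphi(\tau(p))\ge\varphi(\varphi(p))\ge c(\log L(p))^{-m}$ for small $p$, and (C$_3$) fails.

For the last example, fix a continuously differentiable function $\mathsf A$ with $\mathsf A'>0$ and $\mathsf A(e^x)=\mathsf A(x)+1$; see Kneser \cite{Kne}. For $\alpha>0$ and large $x$, define the fractional iterate
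\[
\log_\alpha x=\mathsf A^{-1}(\mathsf A(x)-\alpha).
\]
Then $\log_1=\log$ and $\log_\alpha\circ\log_\beta=\log_{\alpha+\beta}$.

\begin{example}[Iterative roots of the logarithm]
For every $\alpha>0$, there are laws with $w$ bounded away from zero and $\varphi(p)\asymp1/\log_\alpha(1/p)$ as $p\to0$. Such a law is $d$-admissible if and only if $(d-1)\alpha\le1$. In particular, for every $d$, some law is $d$-admissible but not $(d+1)$-admissible.
\end{example}

To verify this, put $\psi=\log_\alpha$, so that $\psi(e^z)=e^{\psi(z)}$. The difference $z-\psi(z)$ is bounded below by a positive constant on an interval $[z_0,e^{z_0}]$, and by this identity also beyond it. Repeated use of the identity gives, in turn,
\[
\psi(x)\le(1-c)x,\qquad x-\psi(x)\to\infty,\qquad\psi(x)=o(x),\qquad\psi(x)=x^{o(1)}.
\]
The relation $\psi'(x)=\psi'(\log x)\psi(x)/x$ shows first that $\psi'$ is bounded, and then that $\psi'(x)\le x^{-1+o(1)}$.

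In particular, $\psi(x)/x$ is eventually decreasing. Hence $1/\psi(1/p)$ is comparable near zero to a concave increasing bijection $\tilde\varphi$ of $[0,1]$. The function $(\tilde\varphi(p)+p)/2$ is the upper Lorenz curve of a law with $w\ge1/2$, which proves existence. With $z=\log x$, we have
\[
\log\psi(x\psi(x))-\log\psi(x)=\psi(z+\psi(z))-\psi(z)\to0,
\]
which gives (R). Finally, $\ell(p)\asymp p$, so $\tau\asymp\varphi$. Thus (C$_d$) reads $\log_{(d-1)\alpha}x\ge c\log x$ for large $x$. Since $\log_\beta x=o(x)$ for every $\beta>0$, this holds exactly when $(d-1)\alpha\le1$.

\section{Appendix}\label{app}

\begin{lemma}\label{l:w}
Assume \textup{(A)}, and let $p\in(0,1]$.
\begin{enumerate}[\rm(i)]
\item Let $\zeta=w_t$, or $\zeta=\int f^2w\,dr$ with $f$ nonrandom and $\int f^2dr\le1$. The event $A=\{\zeta>K\varphi(p)/p\}$ satisfies $\P(A)\le p$ and $\E[\zeta\ind_A]\le K\varphi(p)$.
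\item For nonrandom $s$ with $V_s>0$, with probability at least $1-p$,
\[
\frac{c\,\ell(cp)}p\,V_s\le I_s\le\frac Cp\,V_s.
\]
The factor on the left is at least a constant multiple of $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\P(A)>0$, then
\[
\P(A)K\varphi(p)/p<\E[\zeta\ind_A]\le K\varphi(\P(A)).
\]
Since $\varphi(x)/x$ is nonincreasing, $\P(A)\le p$. The second assertion follows.

(ii) We have $\E\operatorname{tr}(V_s^{-1}I_s)\le Kd$, so the upper bound holds with probability at least $1-p/2$. Put $p'=p/(4d)$ and $b=\ell(p')/(Kp')$. Since $\ell(x)/x$ is nondecreasing, the argument in (i) gives $\P(w_r<b)\le p'$. Therefore
\[
D=\int_0^saa^\top\ind_{\{w<b\}}\,dr\quad\text{satisfies}\quad\E\operatorname{tr}(V_s^{-1}D)\le p/4.
\]
With probability at least $1-p/2$, we have $D\le V_s/2$, and then $I_s\ge b(V_s-D)\ge bV_s/2$. The last assertion follows from $\ell(x)\ge x^2/K$.
\end{proof}

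\begin{lemma}\label{l:reg}
Assume \textup{(R)} and $\varphi\le C/L$. Then, for all $p\in(0,1]$ and integers $l\ge0$,
\[
\varphi\bigl(p/L(p)^2\bigr)\ge c\varphi(p),\qquad\varphi(8^{-l}p)\ge c2^{-l}\varphi(p).
\]
\end{lemma}

\begin{proof}
Applying (R) twice gives $\varphi(p\varphi(p)^2)\ge c\varphi(p)$. Since $L^{-2}\ge c\varphi^2$, the first inequality follows by concavity.

Choose $m\ge1$ such that the infimum in (R) is at least $2^{-m}$, and $p_0>0$ such that $\varphi(p_0)\le8^{-m}$. For $p\le p_0$,
\[
\varphi(8^{-m}p)\ge\varphi(p\varphi(p))\ge2^{-m}\varphi(p).
\]
Iteration proves the second inequality for $p\le p_0$. Monotonicity extends it to all $p$, with a smaller constant.
\end{proof}

\begin{lemma}\label{l:ch}
Let $h_k\le g$, where $g$ is nonincreasing, $g\ge cL$, and $g(8^{-l}p)\le C2^lg(p)$ for all $p\in(0,1]$ and $l\ge0$. Then every set $\mathcal X$ of either kind in dimension $k$ satisfies
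\[
\P\Bigl(\sup_{(t,v)\in\mathcal X}|v^\top M_t|^2>Cg(p)\Bigr)\le p.
\]
\end{lemma}

\begin{proof}
For nonrandom $z$ and $\sigma,x>0$, the exponential martingale inequality gives
\begin{equation}\label{eq:exp}
\P\bigl(\text{for some }t,\ \|z\|_t\le\sigma\text{ and }|z^\top M_t|>\sigma x\bigr)\le2e^{-x^2/2}.
\end{equation}
Put $\mathcal N_0=\{0\}$. For $l\ge1$, put $p_l=2^{-l-1}p$, and take a $(p_l,2^{-l})$-net $\mathcal N_l$ with $\log|\mathcal N_l|\le C2^lg(p)$. Apply \eqref{eq:exp} to every $z\in\mathcal N_l-\mathcal N_{l-1}$, with
\[
\sigma=3\cdot2^{-l},\qquad x^2=x_l^2=2\log\bigl(2|\mathcal N_l||\mathcal N_{l-1}|/p_l\bigr)\le C2^lg(p).
\]
The total exceptional probability, including that of the nets, is at most $2\sum_lp_l=p$.

Outside the exceptional event, take $(t,v)\in\mathcal X$ and $z_l\in\mathcal N_l$ with $\|v-z_l\|_t\le2^{-l}$. Since $I_t>0$, we have $v=\sum_{l\ge1}(z_l-z_{l-1})$. Hence
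\[
|v^\top M_t|\le3\sum_{l\ge1}2^{-l}x_l\le C\sqrt{g(p)}.\qedhere
\]
\end{proof}

\end{document}
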